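# Polynomial Filtering for Separated Interior Eigenvalues: Sharp Matrix–Vector Complexity up to Half the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix–vector products (MVs) are needed to compute all $e$ eigenpairs in an interior interval $(a,b)$ of an $n\times n$ Hermitian matrix with spectrum in $[-1,1]$. We work in exact arithmetic, count the MVs needed to evaluate residuals, and take the worst case over the unwanted eigenvalues. The wanted eigenvalues and the endpoints are assumed to be separated, and the tolerance $\varepsilon$ to be polynomially small in the separation and in $1/n$. We prove that if any adaptive randomized algorithm reaches tolerance $\varepsilon$ with $q\le n/2$ MVs ($q\le n/4$ for real matrices), then a bank of Chebyshev filters applied to one vector reaches it, up to a polynomial factor, with $q+1$ MVs. The optimal count is described by an explicit formula in Green functions. Suppose the wanted eigenvalues are equally spaced in $\arccos\lambda$, and put $N_0=\pi(e+1)/(\arccos a-\arccos b)$. Then the count lies between $N_0$ and $(1+\log(1/\varepsilon)/\sqrt e)N_0$ whenever $n\ge 2N_0$ ($n\ge4N_0$ for real matrices).

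**Key words.** interior eigenvalue problems, polynomial filtering, matrix–vector complexity, lower bounds, filter diagonalization

## 1. Introduction

Electronic structure calculations and spectrum slicing require all eigenpairs of a large Hermitian matrix in a given interval. When the matrix is too large to factor, it is accessed through matrix–vector products (MVs), and their number is the usual measure of cost.

Let $A$ be Hermitian of order $n$, scaled so that its spectrum lies in $[-1,1]$, and let $-1<a<b<1$. We seek the $e$ eigenpairs whose eigenvalues lie in $(a,b)$, with residual at most $\varepsilon$. We write
$$K=[-1,a]\cup[b,1],\qquad \alpha=\arccos a,\qquad \beta=\arccos b .$$

Polynomial filtering is a standard approach to this problem [10, 13, 20]. Xu, Ni, Li and Zhang [25] reduce its cost by adapting the filter degree during subspace iteration. In their analysis, $e/(\alpha-\beta)$ appears as the scale of the degree at which a filter separates evenly distributed eigenvalues. Filter diagonalization [14, 23] instead applies many filters to one vector, and its cost is known in practice to follow the local density of states. Kuijlaars [12] determined asymptotically which eigenvalues the Lanczos method finds. Nonasymptotic bounds for single-vector and small-block methods are given in [11, 15]. These results concern particular methods. They do not say how many MVs are necessary, and so how much a better adaptive strategy could save.

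Lower bounds for deterministic algorithms go back to Nemirovsky and Yudin [17]. For randomized algorithms, Simchowitz, El Alaoui and Recht [22] found the correct order for a leading eigenspace when $n$ is polynomially large in the rank and the inverse gap. Braverman et al. [5] proved a bound linear in $n$ for an extreme eigenvalue of a Wishart matrix. The reduction to block Krylov methods of Chewi et al. [7], also used in [2], treats $q$ MVs when $n>q^2$. Dereziński, Epperly and Meyer [8] extend it to indefinite linear systems, with constants sharp within a factor of four, in dimensions above the sixth power of the condition number. Chen et al. [6] connect the complexity of linear systems with filter polynomials and Green functions. We know of no earlier sharp lower bound for computing all eigenpairs in an interior interval. For this problem the budget is often proportional to $n$, which is outside the range of the block Krylov reduction.

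In this paper, we prove such a bound. Let $g$ be the Green function of the complement of $K$, and let $G=g(\cdot,\infty)$. For wanted eigenvalues $\Lambda=(\lambda_1,\dots,\lambda_e)$, define
$$N(\Lambda,t)=\max_{1\le k\le e}\ \frac{t+\sum_{i\ne k}g(\lambda_k,\lambda_i)}{G(\lambda_k)} .\tag{1.1}$$
Suppose that the $\lambda_i$ and the endpoints of $K$ are at least $d$ apart, and that $\varepsilon\le(d/n)^{C_0}$ for an absolute constant $C_0$. Let $q^*$ be the least number of MVs, residual evaluation included, that suffices for all complex Hermitian matrices with wanted eigenvalues near $\Lambda$. Theorem 3.7 states that
$$\min\Big\{\frac n2,\ N\Big(\Lambda,\log\frac1\varepsilon-C_0\log\frac nd\Big)\Big\}\le q^*\le N\Big(\Lambda,\log\frac1\varepsilon+C_0\log\frac nd\Big)+2 .$$
The lower bound covers all adaptive randomized algorithms, and the upper bound comes from filter diagonalization. Since $n$ MVs always suffice, the term $n/2$ cannot be improved by more than a factor of two. For eigenvalues equally spaced in angle, with $e\gg\log^2(1/\varepsilon)$ and $n\ge 2\pi(e+1)/(\alpha-\beta)$, we obtain $q^*\sim\pi e/(\alpha-\beta)$. Thus the scale found in [25] for the degree of one filter is the optimal cost of the whole computation.

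The main step is Theorem 3.3, which holds in every dimension. It converts an algorithm with $q$ MVs into a polynomial of degree at most $2q$ that is bounded on the unwanted eigenvalues and has a *double* zero at each wanted one. Bounding query counts by polynomial degrees is familiar from quantum complexity [3]. Here the polynomial comes from deleting an eigenvalue, and the double zeros come from eigenvalue repulsion.

Section 2 fixes the model and collects facts about Green functions. Section 3 proves the two bounds. Section 4 treats equally spaced eigenvalues and compares the optimum with subspace iteration, and Section 5 concludes.

The field $\mathbb F$ is $\mathbb C$ or $\mathbb R$, and we set $\nu=1$ or $\nu=2$, respectively. The Euclidean space of Hermitian $n\times n$ matrices over $\mathbb F$, with the Frobenius norm, is $\mathcal H_n$. Haar matrices are unitary or orthogonal according to $\mathbb F$. We write $\|R\|_K=\max_K|R|$ and $T_j$ for the Chebyshev polynomials. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $C_0$.

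## 2. Preliminaries

### 2.1. The matrix–vector model

Fix $1\le e<n$, the list $\Lambda$, and $d>0$ such that consecutive points of
$$-1<a<\lambda_1<\dots<\lambda_e<b<1$$
are at least $d$ apart. In particular, $d\le1/2$. Let $\mathcal M$ be the set of $A\in\mathcal H_n$ that have $e$ eigenvalues $\tilde\lambda_i$ with $|\tilde\lambda_i-\lambda_i|\le d/(10n)$ and all other eigenvalues in $K$.

An *algorithm with budget $q$* chooses vectors $w_1,\dots,w_q$ and receives $Aw_1,\dots,Aw_q$. Each $w_j$ is a measurable function of a random seed and the earlier responses. The algorithm returns $\hat V\in\mathbb F^{n\times e}$ with orthonormal columns in $\operatorname{span}\{w_1,\dots,w_q\}$. It *succeeds* if
$$\|A\hat V-\hat V\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_e)\|_F\le\varepsilon .\tag{2.1}$$
The span condition means that $A\hat V$ is known, as it must be for a residual test. Any other algorithm can meet this condition with $e$ more MVs. The algorithm may know $\Lambda,a,b,d,\varepsilon$. Its other arithmetic is exact and free.

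Let $q^*$ be the least budget for which some algorithm succeeds with probability at least $1/2$ on every $A\in\mathcal M$. Querying a basis shows that $q^*\le n$. With $C_0\ge10$ a sufficiently large absolute constant, put
$$L=\log(1/\varepsilon),\qquad L_\pm=L\pm C_0\log(n/d).$$

### 2.2. Green functions

We use standard potential theory as presented in [21]. The Green function $g(z,y)$ of $\hat{\mathbb C}\setminus K$ is symmetric and positive, has a logarithmic pole at $z=y$, and tends to zero on $K$. Put
$$u_k(s)=sG(\lambda_k)-\sum_{i\ne k}g(\lambda_k,\lambda_i).$$
Then $s\ge N(\Lambda,t)$ if and only if $u_k(s)\ge t$ for all $k$.

**Lemma 2.1.** *Let $x,y\in(a,b)$ with $\operatorname{dist}(x,K)\ge d$.*

1. *We have $G(x)\le\log(9/d)$, $G(z)\le2\sqrt{\operatorname{dist}(z,K)/d}$ for $z\in\mathbb C$, and*
$$\log\frac d{|x-y|}\le g(x,y)\le\log\frac{50}{d^2|x-y|}.$$
2. *If a polynomial $R$ of degree at most $s$ vanishes at $y_1,\dots,y_l\in(a,b)$, counted with multiplicity, then*
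$$\log|R(z)|\le\log\|R\|_K+sG(z)-\sum_i g(z,y_i).$$
3. *If $0\le s\le n$ and each $\lambda_i$ moves by at most $d/(10n)$, then $u_k(s)$ changes by at most $C\log(1/d)$.*
4. *The function $g(x,\cdot)$ increases on $(a,x)$ and decreases on $(x,b)$, and*
$$G(x)=\frac1\pi\int_\beta^\alpha g(x,\cos\theta)\,d\theta .$$
5. *For $\beta<\theta<\alpha$, we have $G(\cos\theta)\ge\sqrt{(\alpha-\theta)(\theta-\beta)}$.*

*Proof.* Let $G_0(z)=\log|z+\sqrt{z^2-1}|$ be the Green function of $[-1,1]$ with pole at infinity. It is at most $\log(2|z|+1)$ and at most $\sqrt{2\operatorname{dist}(z,[-1,1])}$.

(1) Green functions increase with the domain. For the bounds on $G$, replace $K$ by one of its intervals. For the upper bound on $g$, do the same after the map $z\mapsto1/(z-x)$. This map sends each interval of $K$ to an interval of length at least $d/4$ in $[-1/d,1/d]$. For the lower bound, compare with the disc of radius $d$ about $x$.

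(2) The function $\log|R|-sG+\sum_i g(\cdot,y_i)$ is subharmonic on $\hat{\mathbb C}\setminus K$. Apply the maximum principle.

(3) By (1), each of $G(\lambda_k)$ and $g(\lambda_k,\lambda_i)$ is at most $C\log(1/d)$. Each is positive and harmonic in each variable on a disc of radius $d/2$. By Harnack's inequality it changes by a factor $1+O(1/n)$.

(4) After the map $z\mapsto1/(z-x)$, the function $g(x,\cdot)$ becomes $\int\log|z-t|\,d\mu(t)$ plus a constant, where $\mu$ is the equilibrium measure of the image of $K$. The image of $(a,b)$ lies outside the convex hull of that set, which gives the monotonicity. Next, $G-G_0$ is bounded and superharmonic on $\hat{\mathbb C}\setminus K$ and vanishes on $K$. Its Riesz measure is the arcsine measure restricted to $(a,b)$. It is therefore the Green potential of this measure, and $G_0(x)=0$.

(5) On $\mathbb C\setminus((-\infty,\beta]\cup[\alpha,\infty))$, consider $G(\cos\zeta)-\operatorname{Im}\sqrt{(\zeta-\alpha)(\zeta-\beta)}$, with the root in the upper half-plane. This function is harmonic. It is bounded because both terms equal $|\operatorname{Im}\zeta|+O(1)$. Its boundary values are nonnegative, so it is nonnegative. ∎

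## 3. Optimality of Polynomial Filtering

### 3.1. From algorithms to polynomials

In this subsection the eigenvalues are arbitrary real numbers. Put $m=n-e$. Let $D$ be a real diagonal matrix of order $m+\nu$. Its diagonal consists of $\nu$ copies of each of $\mu_0,\dots,\mu_r$, and possibly further entries. Let $D_j$, of order $m$, be obtained by deleting the $\nu$ copies of $\mu_j$. Define the linear space
$$\mathcal P_s=\{(S(\mu_j))_{j=0}^r:\ S\text{ a real polynomial},\ \deg S\le s\}.$$

The first lemma says that the law of $k$ columns of a randomly rotated matrix depends polynomially on the deleted eigenvalue. It is a matrix relative of the knot identities for simplex splines [16]. See [18] for the connection between splines and corners of such matrices.

**Lemma 3.1.** *Let $U$ be a Haar matrix of order $m$, let $E$ consist of the first $k$ columns of the identity, and let $\psi$ be real, bounded and measurable. Then*
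$$\big(\mathbb E\,\psi(UD_jU^*E)\big)_{j=0}^r\in\mathcal P_{2k}.$$

*Proof.* The case $k=0$ is trivial. Otherwise let $c\in\mathbb R^{r+1}$ be orthogonal to $\mathcal P_{2k}$. It suffices to show that $\sum_jc_j\operatorname{Law}(UD_jU^*E)=0$.

Put $s=\min(2k,m)$. Let $X\in\mathbb F^{m\times s}$ have independent centered Gaussian entries with $\mathbb E|X_{il}|^2=1/\nu$. For a row $x$ of $X$ and $T\in\mathcal H_s$, the function $\chi(T)=\mathbb E\exp(\mathrm i\,xTx^*)$ satisfies $\chi(T)^\nu=\det(I-\mathrm iT)^{-1}$. The rows are independent, so for $T,T'\in\mathcal H_s$,
$$\mathbb E\exp\big(\mathrm i\operatorname{tr}(TX^*X+T'X^*D_jX)\big)=\det(I-\mathrm iT-\mathrm i\mu_jT')\prod_{l=1}^{m+\nu}\chi(T+D_{ll}T').$$
The product does not depend on $j$, and the determinant has degree at most $s$ in $\mu_j$. Uniqueness of Fourier transforms gives
$$\sum_jc_j\operatorname{Law}(X^*X,\ X^*D_jX)=0 .$$
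The matrix $(X^*X)^{-1/2}X^*D_jX(X^*X)^{-1/2}$ is a function of this pair, and it is distributed as the leading $s\times s$ block of $UD_jU^*$. Hence the laws of these blocks satisfy the same relation.

Every real linear functional of $BE$, for $B\in\mathcal H_m$, has the form $\operatorname{tr}(MB)$ with $M=EZ^*+ZE^*$. This $M$ has rank at most $s$. By Haar invariance, the law of $\operatorname{tr}(MUD_jU^*)$ is unchanged if $M$ is rotated into the leading $s\times s$ block. Thus $\sum_jc_j\mathbb E\exp(\mathrm i\operatorname{tr}(MUD_jU^*))=0$. A second use of Fourier uniqueness finishes the proof. ∎

The next lemma deals with adaptivity. It is a form of the Gaussian conditioning argument used in [22]. For a deterministic algorithm, let $\mathcal Q(A)$ be the span of its queries on input $A$. Call
$$\mathcal F(A)=\{A+Z:\ Z\in\mathcal H_n,\ Z\mathcal Q(A)=0\}$$
the *fiber* of $A$. The algorithm behaves identically on all matrices in a fiber.

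**Lemma 3.2.** *For each deterministic algorithm there is a positive measure $\kappa$ on $\mathcal H_n$ such that, for every measurable $\Psi\ge0$,*
$$\int_{\mathcal H_n}\Psi(A)\,dA=\int\Big(\int_{\mathcal F(A)}\Psi\Big)\,d\kappa(A).$$
*The inner integral is taken with Lebesgue measure on the fiber.*

*Proof.* Let $A$ have the standard Gaussian density $\gamma$ on $\mathcal H_n$. Each response is a linear function of $A$, selected from the earlier responses. By induction on the number of queries, the conditional law of $A$ given the responses is $\gamma$ restricted to $\mathcal F(A)$ and normalized. Therefore
$$\int\Psi\,dA=\mathbb E\,\frac{\Psi(A)}{\gamma(A)}=\mathbb E\,\frac{\int_{\mathcal F(A)}\Psi}{\int_{\mathcal F(A)}\gamma},$$
which has the required form. ∎

We now come to the main step. Put
$$\omega(z)=\prod_{i=1}^e(z-\lambda_i),\qquad \sigma=32n^4\varepsilon .$$

**Theorem 3.3.** *Suppose that every diagonal entry of $D$ is at distance at least $\sigma$ from every $\lambda_i$. Let $\mathcal U$ be the set of $A\in\mathcal H_n$ whose ordered eigenvalues are within $4n^2\varepsilon$ of those of $\operatorname{diag}(\Lambda)\oplus D_0$. The wanted eigenvalues of such a matrix are the $e$ eigenvalues near $\Lambda$.*

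*If an algorithm with budget $q\le n$ succeeds with probability at least $1/2$ on every $A\in\mathcal U$, then there is a real polynomial $R$ such that*
$$\deg R\le2q,\qquad \omega^2\mid R,\qquad R(\mu_0)\ge1,\qquad 0\le R(\mu_j)\le60\quad(1\le j\le r).$$

*Proof.* We may assume that on every input the algorithm makes exactly $q\ge e$ linearly independent queries and returns $e$ orthonormal vectors in their span.

*Step 1: smoothed spectra.* Let $W$ be standard Gaussian in $\mathcal H_e\times\mathcal H_m$, a space of dimension at most $n^2$. Let $U_1,U_2$ be independent Haar matrices. For $t=0,1,2$, put $\eta_t=\varepsilon\sqrt{2(n^2+t)}\le2n\varepsilon$, and let $f_{j,t}$ be the density of
$$(H,B)=\big(U_1\operatorname{diag}(\Lambda)U_1^*,\ U_2D_jU_2^*\big)+\eta_tW .\tag{3.1}$$
This density depends only on the spectra of $H$ and $B$.

Call $(H,B)$ and $(H',B')$ *close* if their eigenvalues can be paired, those of $H$ with $H'$ and those of $B$ with $B'$, at total Euclidean distance at most $\sqrt2\,\varepsilon$. For close pairs,
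$$f_{j,t}(H,B)\le3f_{j,t+1}(H',B'),\qquad t=0,1.\tag{3.2}$$
To see this, take all four matrices diagonal. The Cauchy–Schwarz inequality gives
$$\frac{\|u+v\|^2}{\eta_{t+1}^2}\le\frac{\|u\|^2}{\eta_t^2}+\frac{\|v\|^2}{2\varepsilon^2}.$$
If $\|v\|^2\le2\varepsilon^2$, the Gaussian density of variance $\eta_t^2$ at $u$ is therefore at most $(1+n^{-2})^{n^2/2}\exp(1/2)<3$ times that of variance $\eta_{t+1}^2$ at $u+v$. Averaging over $U_1,U_2$ proves (3.2).

*Step 2: the repulsion factor.* Put
$$\Pi(H,B)=\prod_{i,l}|\lambda_i(H)-\lambda_l(B)|^{2/\nu},\qquad \Pi_j=\Pi(\operatorname{diag}(\Lambda),D_j).$$
Since $D_j$ lacks $\nu$ copies of $\mu_j$,
$$\Pi_j^{-1}=\omega(\mu_j)^2\big/\,\Pi(\operatorname{diag}(\Lambda),D).\tag{3.3}$$

The noise in (3.1) moves each eigenvalue by at most $\eta_t\|W\|$, and $\Pi$ has $em\le n^2/4$ factors. Hence
$$\Pi(H,B)/\Pi_j\le\exp(n^2\eta_t\|W\|/\sigma)\le\exp\big(\|W\|/(16n)\big).$$
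Taking expectations gives
$$\iint f_{j,t}\,\Pi\;dH\,dB\le2\Pi_j .\tag{3.4}$$
Call $(H,B)$ *typical* if the ordered eigenvalues of $H$ and $B$ are within $4n^2\varepsilon$ of those of $\operatorname{diag}(\Lambda)$ and $D_0$, respectively. For a typical pair,
$$\Pi(H,B)\ge\big(1-\tfrac1{4n^2}\big)^{n^2/2}\,\Pi_0\ge\tfrac78\Pi_0 .\tag{3.5}$$

A *splitting* of $A\in\mathcal H_n$ is one of the $\binom ne$ ways to divide its eigenvalues into the spectra of a pair $(H,B)$. For a function $f\ge0$ of the two spectra, let $\Sigma f(A)$ be its sum over the splittings of $A$. Weyl's integration formula [1, Proposition 4.1.1] says that Lebesgue measure on $\mathcal H_n$ induces an eigenvalue density proportional to $\prod_{i<l}|x_i-x_l|^{2/\nu}$. Applying it in orders $n$, $e$ and $m$ gives
$$\int_{\mathcal H_n}\Sigma f(A)\,dA=c\iint f\,\Pi\;dH\,dB,\tag{3.6}$$
where $c>0$ depends only on $n,e,\mathbb F$. Consequently, if $(H,B)$ has density $f$ and $U$ is an independent Haar matrix, then $U(H\oplus B)U^*$ has density $c^{-1}\Sigma(f/\Pi)$. The same holds for subprobability densities.

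*Step 3: the numbers $I_j$.* Draw $(H,B)$ from $f_{0,0}$ and put $A=U(H\oplus B)U^*$. With probability at least $3/4$ we have $\|W\|\le2n$. In that case the pair is typical and $A\in\mathcal U$. We can therefore fix the seed of the algorithm so that
$$\mathbb P\big((H,B)\text{ is typical and the algorithm succeeds on }A\big)\ge3/8 .\tag{3.7}$$

For any input $A\in\mathcal H_n$, let $\hat H$ and $\hat B$ be the compressions of $A$ to the range of $\hat V$ and to its orthogonal complement. Define
$$\mathcal E=\{A:\|(I-\hat V\hat V^*)A\hat V\|_F\le\varepsilon\},\qquad I_j=\frac1{c\,\Pi_j}\int_{\mathcal E}f_{j,1}(\hat H,\hat B)\,dA .$$

*Step 4: $I_j\le6$ for every $j$.* If $A\in\mathcal E$, deleting its two off-diagonal blocks changes it by at most $\sqrt2\,\varepsilon$ in the Frobenius norm. By the Hoffman–Wielandt inequality [4], some splitting of $A$ is close to $(\hat H,\hat B)$. Thus (3.2) gives $f_{j,1}(\hat H,\hat B)\le3\,\Sigma f_{j,2}(A)$. Now (3.6) and (3.4) give $I_j\le6$.

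*Step 5: $I_0>1/10$.* Let $\mathcal S\subset\mathcal U$ be the set on which the algorithm succeeds. Then $\mathcal S\subset\mathcal E$. A matrix $A\in\mathcal S$ has exactly one typical splitting $(H_A,B_A)$, namely the one into wanted and unwanted eigenvalues.

By (2.1), the eigenvalues of $\hat H$ are within $\varepsilon$ of wanted eigenvalues. The wanted and unwanted eigenvalues are more than $3\varepsilon$ apart. Hence the close splitting found in Step 4 must be $(H_A,B_A)$. Using (3.7), the density formula, (3.5) and (3.2), we obtain
$$\frac38\le\frac1c\int_{\mathcal S}\frac{f_{0,0}(H_A,B_A)}{\Pi(H_A,B_A)}\,dA\le\frac87\cdot3\,I_0 .$$
Therefore $I_0\ge7/64$.

*Step 6: polynomial dependence.* The matrices $\hat V$ and $A\hat V$ are constant on each fiber. So $\mathcal E$ is a union of fibers, and $\hat H$ is constant on each of them. Fix a fiber with query space $\mathcal Q$. Choose an orthonormal basis of $\operatorname{range}(\hat V)^\perp$ whose first $q-e$ vectors lie in $\mathcal Q$. Along the fiber, the first $q-e$ columns of $\hat B$ are fixed and its trailing block ranges over $\mathcal H_{n-q}$.

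The density $f_{j,1}$ is the product of a function of $H$ that does not depend on $j$ and the density of $U_2D_jU_2^*$ plus Gaussian noise. Integrating over the trailing block leaves a Gaussian function of the first $q-e$ columns of $U_2D_jU_2^*$, averaged over $U_2$. This Gaussian function is bounded and does not depend on $j$. By Lemma 3.1, the vector of fiber integrals, indexed by $j$, lies in $\mathcal P_{2(q-e)}$.

By Lemma 3.2 the same is true of the integrals over $\mathcal E$, which are finite by Step 4. Together with (3.3), this gives $I_j=\omega(\mu_j)^2S(\mu_j)$ with $\deg S\le2(q-e)$. Take $R=10\,\omega^2S$. ∎

The algorithm need not succeed on the spectra $D_j$ with $j\ge1$. It may also know the entire spectrum of its input to within $4n^2\varepsilon$. The number $\mu_0$ is a free probe, and we now place it next to a wanted eigenvalue.

### 3.2. The lower bound

**Theorem 3.4.** *If $\varepsilon\le(d/n)^{C_0}$ and $q^*\le n/(2\nu)$, then $q^*\ge N(\Lambda,L_-)$.*

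*Proof.* Write $q=q^*$. The assumption on $\varepsilon$ gives $\sigma\le d/(8n^2)$. Let $K'$ be obtained from $K$ by removing a segment of length $\sigma$ at each of its four endpoints.

The real polynomials of degree at most $2q$ that are divisible by $\omega^2$ form a space $\mathcal R$ of dimension $r=2(q-e)+1$. Choose $\mu_1,\dots,\mu_r\in K'$ to maximize the modulus of the interpolation determinant of $\mathcal R$. By Cramer's rule, the corresponding Lagrange basis is bounded by one on $K'$. Hence
$$\|R\|_{K'}\le r\max_j|R(\mu_j)|\qquad(R\in\mathcal R).$$
Both intervals of $K'$ have length at least $d/2$. Chebyshev's extremal property then gives
$$\|R\|_K\le T_{2q}(1+4\sigma/d)\,\|R\|_{K'}\le\exp\big(2q\sqrt{8\sigma/d}\big)\|R\|_{K'}\le3\|R\|_{K'} .$$

Since $q\le n/(2\nu)$, we have $\nu r\le n-e$. Let $D_0$ contain $\nu$ copies of each of $\mu_1,\dots,\mu_r$, and fill its remaining diagonal entries with points of $K'$. Then $\mathcal U\subset\mathcal M$.

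Fix $k$ and take $\mu_0=\lambda_k+\sigma$. Theorem 3.3 provides $R\in\mathcal R$ with $R(\mu_0)\ge1$ and $\|R\|_K\le180n$. Parts (2) and (1) of Lemma 2.1 give
$$qG(\mu_0)-\sum_{i\ne k}g(\mu_0,\lambda_i)\ge g(\mu_0,\lambda_k)-\tfrac12\log(180n)\ge\log\frac d\sigma-\tfrac12\log(180n).$$
By part (3), $u_k(q)\ge L-C\log(n/d)\ge L_-$. This holds for every $k$. ∎

The double zeros are what make this bound sharp. A polynomial of degree $2q$ with simple zeros would give only half of it.

### 3.3. A filter that attains the bound

Let $\xi_1,\dots,\xi_q$ be the zeros of $T_q$. Their Lagrange polynomials are the undamped Chebyshev expansions of delta functions:
$$\ell_j(x)=\frac{T_q(x)}{T_q'(\xi_j)(x-\xi_j)}=\frac1q\Big(1+2\sum_{i=1}^{q-1}T_i(\xi_j)T_i(x)\Big).\tag{3.8}$$
Algorithm 1 applies those with $\xi_j\in(a,b)$ to a single vector, as in filter diagonalization [14, 23]. The extraction in line 4 follows the idea behind harmonic Ritz values and Lehmann intervals [19].

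> **Algorithm 1.** Filter diagonalization with budget $q$.
>
> **Input:** Hermitian $A$, interval $(a,b)$, budget $q$. **Output:** $\hat V$.
>
> 1. Set $J=\{j:\xi_j\in(a,b)\}$ and draw a standard Gaussian vector $w$.
> 2. Generate $T_0(A)w,\dots,T_q(A)w$ by the three-term recurrence. Accumulate $y_j=\ell_j(A)w$ for $j\in J$ using (3.8).
> 3. Compute an orthonormal basis $Z$ of $\operatorname{span}\{y_j\}$. Obtain $AZ$ from $Ay_j=\xi_jy_j+T_q(A)w/T_q'(\xi_j)$.
> 4. Let $Y$ consist of the Ritz vectors of $M=(A-aI)(A-bI)$ on $\operatorname{range}(Z)$ that have negative Ritz values.
> 5. Return the Ritz vectors of $A$ on $\operatorname{range}(Y)$, ordered by Ritz value.

Only line 2 uses MVs. The number of filtered vectors is $|J|\le q(\alpha-\beta)/\pi+1$. By the minimax principle, line 4 never selects more than $e$ vectors.

The analysis needs polynomials that nearly attain Lemma 2.1(2). We construct them by the method of Widom [24].

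**Lemma 3.5.** *Let $s\le n$ be a positive integer with $u_k(s)\ge C\log(n/d)$. There is a real polynomial $p_k$ of degree at most $s$ such that $p_k(\lambda_k)=1$ and*
$$|p_k|\le(n/d)^C\exp(-u_k(s))\quad\text{on }K\cup\{\lambda_i:i\ne k\}.$$

*Proof.* Put $u=sG-\sum_{i\ne k}g(\cdot,\lambda_i)$. Its harmonic conjugate has periods in $2\pi\mathbb Z$ around the $\lambda_i$ and around infinity. Choose $t\in[0,1)$ so that the conjugate of $u+t\log|(z-b)/(z-a)|$ also has such a period around $[-1,a]$. There is then a single-valued holomorphic function $f$ on $\mathbb C\setminus K$ with
$$|f(z)|=\exp(u(z))\,\Big|\frac{z-b}{z-a}\Big|^t .$$
It has a pole of order $s$ at infinity and vanishes at $\lambda_i$ for $i\ne k$. Also $|f(\lambda_k)|\ge(d/2)\exp(u_k(s))$.

Let $\Gamma$ consist of the two positively oriented curves at distance $d/n^2$ from $K$. By Lemma 2.1(1), $u\le2$ on $\Gamma$, so $|f|\le Cn^2/d$ there. Let $p$ be the polynomial part of $f$ at infinity. Contracting a large circle to $\Gamma$ gives
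$$p(z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{f(\zeta)}{\zeta-z}\,d\zeta+\begin{cases}0,&z\text{ inside }\Gamma,\\ f(z),&z\text{ outside }\Gamma.\end{cases}$$
On $K$ and at every $\lambda_i$, the integral is at most $Cn^4/d^2$ in modulus. In particular, $|p(\lambda_k)|\ge(d/4)\exp(u_k(s))$. Divide $p$ by $p(\lambda_k)$ and take the real parts of the coefficients. ∎

**Theorem 3.6.** *Let $\varepsilon\le(d/n)^{C_0}$ and $N(\Lambda,L_+)+1\le q\le n$. Then Algorithm 1 succeeds with probability at least $0.9$ on every $A\in\mathcal M$.*

*Proof.* Let $V=[v_1,\dots,v_e]$ contain the wanted eigenvectors, and put $\tilde\Lambda=\operatorname{diag}(\tilde\lambda_i)$. Apply Lemma 3.5 to the $\tilde\lambda_i$, with $s=q-1$ and separation $d/2$. By Lemma 2.1(3), we get polynomials $p_k$ with $p_k(\tilde\lambda_k)=1$ and
$$|p_k|\le\varepsilon_1:=\varepsilon(d/n)^{C_0-C}$$
on $K$ and at the other wanted eigenvalues.

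We have $p_k=\sum_jp_k(\xi_j)\ell_j$, and $|\ell_j|\le2$ on $[-1,1]$. Dropping the terms with $j\notin J$ therefore changes $p_k$ by at most $2q\varepsilon_1$ on $[-1,1]$. Hence $\operatorname{range}(Z)$ contains a vector $v_k+\Delta_k$ with
$$\|\Delta_k\|\le(2q+1)\,\varepsilon_1\|w\|/|v_k^*w| .$$
With probability at least $0.9$, we have $\|w\|\le5\sqrt n$ and $|v_k^*w|\ge1/(20e)$ for all $k$. On this event, for $C_0$ large enough,
$$\|\Delta\|_F\le300n^3\varepsilon_1\le\delta:=\varepsilon d/50 .$$

For an orthonormal $X\in\mathbb F^{n\times e}$, write $\phi(X)=\|(I-VV^*)X\|_F$. The eigenvalues of $M$ lie in $[-4,-d^2/2]$ on $\operatorname{range}(V)$ and in $[0,4]$ on its complement. Expanding in eigenvectors gives
$$\tfrac12d^2\phi(X)^2\le\operatorname{tr}(X^*MX)-\operatorname{tr}(V^*MV)\le8\phi(X)^2 .\tag{3.9}$$
An orthonormal basis $X$ of $\operatorname{range}(V+\Delta)$ has $\phi(X)\le2\delta$, so $X^*MX$ is negative definite. Thus $Y$ has exactly $e$ columns. It minimizes the trace in (3.9) within $\operatorname{range}(Z)$, so $\phi(Y)\le8\delta/d$.

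Change the basis of $\operatorname{range}(Y)$ so that $\|Y-V\|_F\le\sqrt2\,\phi(Y)$. Then $\|AY-Y\tilde\Lambda\|_F\le2\sqrt2\,\phi(Y)$. This quantity bounds the Rayleigh–Ritz residual. By the Hoffman–Wielandt inequality, it also bounds the Euclidean error of the Ritz values. The left side of (2.1) is therefore at most $4\sqrt2\,\phi(Y)\le46\delta/d<\varepsilon$. ∎

Combining the two bounds gives the main result.

**Theorem 3.7.** *In the model of Section 2.1, if $\varepsilon\le(d/n)^{C_0}$, then*
$$\min\Big\{\frac n{2\nu},\ N(\Lambda,L_-)\Big\}\le q^*\le\min\{n,\ N(\Lambda,L_+)+2\}.$$
*Suppose further that $\varepsilon\le(d/n)^{3C_0}$, and that some algorithm with budget $q\le n/(2\nu)$ reaches tolerance $\varepsilon$ with probability at least $1/2$ on every $A\in\mathcal M$. Then Algorithm 1 with budget $q+1$ reaches tolerance $(n/d)^{2C_0}\varepsilon$ with probability at least $0.9$ on every $A\in\mathcal M$.*

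*Proof.* The first statement follows from Theorems 3.4 and 3.6 and the bound $q^*\le n$. For the second, Theorem 3.4 gives $q\ge N(\Lambda,L_-)$. The value of $L_-$ at tolerance $\varepsilon$ equals the value of $L_+$ at tolerance $(n/d)^{2C_0}\varepsilon$, so Theorem 3.6 applies. ∎

## 4. Consequences

### 4.1. Equally spaced eigenvalues

For evenly distributed eigenvalues, (1.1) becomes an analogue of the Nyquist rate in sampling theory [9].

**Corollary 4.1.** *Let*
$$\lambda_i=\cos\Big(\alpha-i\,\frac{\alpha-\beta}{e+1}\Big)\quad(1\le i\le e),\qquad N_0=\frac{\pi(e+1)}{\alpha-\beta}.$$
*Assume that $n\ge2\nu N_0$, that both intervals of $K$ have length at least $d=n^{-2}$, and that $\varepsilon\le n^{-C_1}$ for a sufficiently large absolute constant $C_1$. Then*
$$N_0\le q^*\le\Big(1+\frac{\log(1/\varepsilon)}{\sqrt e}\Big)N_0 .$$
*If $L\le\sqrt e$, then Algorithm 1 attains the upper bound with at most $(1+L/\sqrt e)(e+1)+1$ filtered vectors.*

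*Proof.* For $\theta,\theta'\in[0,\pi]$ we have $|\cos\theta-\cos\theta'|\ge2(\theta-\theta')^2/\pi^2$. So the separation condition holds with $d=n^{-2}$.

Fix $k$, and put $\theta_i=\arccos\lambda_i$ and $\varphi(\theta)=g(\lambda_k,\cos\theta)$. The angles have spacing $h=\pi/N_0$. By Lemma 2.1(4), $\varphi$ decreases away from $\theta_k$ and has integral $\pi G(\lambda_k)$. Comparing sums with integrals gives
$$N_0G(\lambda_k)-\frac1h\int_{\theta_k-h}^{\theta_k+h}\varphi\,d\theta\ \le\ \sum_{i\ne k}g(\lambda_k,\lambda_i)\ \le\ N_0G(\lambda_k).\tag{4.1}$$
By Lemma 2.1(1), the subtracted term is at most $C\log n$. This is at most $L_-$ when $C_1$ is large. Hence $N(\Lambda,L_-)\ge N_0$.

For large $C_1$ we also have $L_+\le2L$ and $L\ge3$. Lemma 2.1(5) gives $G(\lambda_k)\ge\pi\sqrt e/N_0$. Since $N_0\ge2\sqrt e$,
$$N(\Lambda,L_+)+2\le N_0+\frac{2LN_0}{\pi\sqrt e}+2\le\Big(1+\frac L{\sqrt e}\Big)N_0 .$$
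Now apply Theorem 3.7. If $L\le\sqrt e$, this budget is at most $n$, so Theorem 3.6 and the bound on $|J|$ give the last statement. ∎

### 4.2. An explicit hard spectrum

The lower bound does not depend on an exotic choice of unwanted eigenvalues. It already holds for Chebyshev nodes whose density is halved inside the interval of interest.

**Proposition 4.2.** *Let $\mathbb F=\mathbb C$ and $\theta_i=(2i-1)\pi/(2N)$ for $1\le i\le N$. Let $\mathcal I\subset\{2,\dots,N-1\}$ consist of $e$ consecutive indices. Take the wanted eigenvalues $\cos\theta_i$ for $i\in\mathcal I$, and the unwanted eigenvalues $\cos(\theta_i\pm\pi/(4N))$ for $i\notin\mathcal I$, so that $n=2N-e$. Let $\varepsilon\le n^{-C_1}$.*

*If an algorithm succeeds with probability at least $1/2$ on every matrix whose ordered eigenvalues are within $4n^2\varepsilon$ of these, then its budget is at least $N$.*

*Proof.* Suppose that the budget is $q<N$. Let $\mu_1,\dots,\mu_r$ be the unwanted eigenvalues, and take $\mu_0=\cos\theta_k+\sigma$ for some $k\in\mathcal I$. Let $R$ be given by Theorem 3.3. Put $h=\pi/(8N)$ and
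$$\Omega(z)=T_{2N}(z)\prod_{i\in\mathcal I}\frac{(z-\cos\theta_i)^2}{(z-\cos(\theta_i+2h))(z-\cos(\theta_i-2h))}.$$
This polynomial has degree $2N$. It has double zeros at the wanted eigenvalues and simple zeros at $\mu_1,\dots,\mu_r$. Partial fractions for $R/\Omega$ give
$$R(\mu_0)=\Omega(\mu_0)\sum_{j=1}^r\frac{R(\mu_j)}{\Omega'(\mu_j)(\mu_0-\mu_j)} .\tag{4.2}$$

At $z=\cos\theta$, the product in the definition of $\Omega$ equals
$$\prod_{i\in\mathcal I}\prod_\pm\Big(1-\frac{\sin^2h}{\sin^2((\theta\pm\theta_i)/2)}\Big)^{-1}.$$
At an unwanted eigenvalue every factor is at least one. Hence $|\Omega'(\mu_j)|\ge|T_{2N}'(\mu_j)|\ge2N$.

At $\mu_0$ we have $|\theta-\theta_k|\le CN\sigma\le h$. The factor containing $\theta-\theta_k$ is then at most $CN^4\sigma^2$ in modulus. The other numbers $\theta\pm\theta_i$ lie, modulo $2\pi$, within $h$ of distinct points $l\pi/N$ with $1\le|l|\le N$. Their factors are at most $(1-1/(4l^2))^{-1}$ and so have bounded product. Thus $|\Omega(\mu_0)|\le CN^4\sigma^2$.

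Finally, $|\mu_0-\mu_j|\ge1/(CN^2)$. So (4.2) gives $1\le R(\mu_0)\le CN^6\sigma^2$, which is false for large $C_1$. ∎

Here we may place $\alpha$ and $\beta$ at distance $\pi/(2N)$ beyond the extreme wanted angles, so that $N=\pi e/(\alpha-\beta)$. The right inequality in (4.1) remains valid with $N$ in place of $N_0$. Together with Lemma 2.1(5) and Theorem 3.7, it shows that $(1+O(L/\sqrt e))N$ MVs suffice for this spectrum.

### 4.3. Comparison with subspace iteration

Without locking, filtered subspace iteration searches the range of $\rho(A)V^{(0)}$. Here $V^{(0)}$ is the starting block, with $p\ge e$ columns, and $\rho$ is the product of all filters applied. If $\rho$ has degree $k$, filtering costs $pk$ MVs. The following bound holds for every rule that selects the degrees and damping factors.

**Proposition 4.3.** *Let $\varepsilon\le(d/n)^{C_0}$ and $e+p(k+1)\le n$. There is an $A\in\mathcal M$ for which the following holds with probability at least $0.9$ over a Gaussian block $V^{(0)}$. If $\operatorname{range}(\rho(A)V^{(0)})$ contains a solution of (2.1) for some polynomial $\rho$ of degree at most $k$, then*
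$$pk\ge\frac{e\,L_-}{\min_iG(\lambda_i)} .$$

*Proof.* As in Theorem 3.4, choose $k+1$ points $\mu_j\in K$ such that $\|\rho\|_K\le(k+1)\max_j|\rho(\mu_j)|$ whenever $\deg\rho\le k$. Give each of them multiplicity at least $p$, and take $\tilde\lambda_i=\lambda_i$. With probability at least $0.9$, we have $\|V^{(0)}\|\le n^C$, and the projection of $V^{(0)}$ onto each of these eigenspaces has smallest singular value at least $n^{-C}$.

By (2.1), the part of $\hat v_i=\rho(A)V^{(0)}c$ orthogonal to $v_i$ has norm at most $\varepsilon/d$. Hence
$$|\rho(\lambda_i)|\,\|c\|\ge\tfrac12n^{-C},\qquad|\rho(\mu_j)|\,\|c\|\le n^C\varepsilon/d .$$
Thus $|\rho(\lambda_i)|\ge\exp(L_-)\|\rho\|_K$, and Lemma 2.1(2) gives $kG(\lambda_i)\ge L_-$ for every $i$. ∎

In the setting of Corollary 4.1, the optimal cost is at most $N_0+L_+/\min_iG(\lambda_i)+2$. Algorithm 1 pays the term that depends on the accuracy once, whereas subspace iteration pays it for every vector. For scale, the default parameters in [25] give an initial degree of about $1.4/(\alpha-\beta)$ and a block of about $1.8e$ vectors. The first sweep alone then costs about $2.5e/(\alpha-\beta)$ MVs, while $N_0\approx3.14\,e/(\alpha-\beta)$.

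## 5. Conclusions

For separated wanted eigenvalues and polynomially small tolerances, formula (1.1) gives the worst-case number of MVs for the Hermitian interior eigenproblem, up to a polynomial change of the tolerance and two MVs. This holds for budgets up to $n/2$, or $n/4$ over the reals. In this range, no adaptive strategy improves on undamped Chebyshev filters sharing one recurrence by more than one MV and a polynomial factor in accuracy. For eigenvalues equally spaced in angle, the cost is asymptotically $\pi/(\alpha-\beta)$ MVs per eigenpair when $e\gg\log^2(1/\varepsilon)$.

Several questions remain. Above $n/(2\nu)$, we determine $q^*$ only within a factor $2\nu$. The exponent $C_0$ has not been optimized, so the lower bound does not apply literally at the dimensions and tolerances of typical double precision runs. Our upper bound excludes multiple eigenvalues and assumes exact arithmetic, and we report no numerical experiments. Finally, block products are faster per vector than single products, so fewer MVs need not mean less time. A stable block version of Algorithm 1 with nearly the same MV count would be of practical interest.
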